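# Distributed Policy Gradient without a Communication Network in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed policy gradient methods use a communication network to combine the agents' private rewards. This paper studies what can be learned when the network is removed and each agent sees only its own observations, actions and returns. We give a variance-reduced algorithm in which the experiments that estimate the gradient also serve as communication channels. In every multi-agent Markov decision process with smooth policies, it reaches Pareto stationarity, up to squared gradient norm $\epsilon$, in $\tilde O(\epsilon^{-3/2})$ episodes. Nothing is assumed about how the agents affect one another, and the bound is polynomial in the numbers of agents and parameters. If the influences of strength at least $\kappa$ form a strongly connected graph, the algorithm finds a stationary point of the team return in $\tilde O(\epsilon^{-3/2}+\epsilon^{-1}\kappa^{-2})$ episodes. We prove that no algorithm can avoid the second term. The rate of networked methods therefore survives the loss of the network down to $\kappa\approx\epsilon^{1/4}$, and no further.

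## I. Introduction

In multi-agent reinforcement learning (MARL), several agents act on one environment and each receives its own reward. A collaborative team wants to maximize the average return. No agent can compute its part of the team's gradient alone, because that part depends on the rewards of the others.

The usual remedy is a communication network. Zhao, Lei, Li and Chen [1] combine gradient tracking over a connected graph with an importance-weighted, variance-reduced estimator. They report $O(\epsilon^{-3/2})$ trajectories and $O(\epsilon^{-1})$ messages per link for reaching $\|\nabla J\|^2\le\epsilon$. Their agents also observe the joint action, so they could in principle encode these messages in their actions. This raises the question of whether the interaction between agents can replace the network even when the actions are hidden too.

There are three obstacles.

- An importance weight involves every agent's actions and policy, so no agent can evaluate it.
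- Influence runs in the wrong direction. If agent $j$ affects the return of agent $i$, then $j$ needs information from $i$, but this influence only lets $j$ signal to $i$.
- Influences are unknown, change with the policy, and may be weak. An influence of size $\sqrt\epsilon$ cannot be ignored, yet it needs about $1/\epsilon$ episodes to carry one bit. Using it at every iteration would cost $\epsilon^{-2}$ episodes and cancel the benefit of variance reduction.

We overcome these obstacles and determine how weak the interaction may become before a network improves the rate.

### A. Related Work

*1) Multi-agent reinforcement learning:* Finite-time policy gradient guarantees with private rewards, such as [1], [3], [4], use the networked model of [2]. With a common reward, policy gradient needs no messages [5]. Signalling through actions has been studied empirically in [6].

*2) Learning without communication:* The closest result is due to Marden, Young and Pao [7]. In finite games with an interdependence property, they give a payoff-based rule whose stochastically stable outcomes maximize the sum of payoffs. Related dynamics for Pareto efficiency appear in [8]. These guarantees are global and asymptotic. A global guarantee cannot be polynomial in the number of agents, since a single rewarding joint action may be hidden among exponentially many. We use the first-order criterion of [1] and obtain polynomial bounds with noisy returns and Markov dynamics. Unlike [7], we assume labelled agents and a common episode counter.

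Signalling through the environment is an established idea in decentralized control [9] and in multi-player bandits [10], where collisions provide a known channel. Here the channels must be discovered, and may not exist.

*3) Policy gradient:* Variance reduction was brought to policy gradient in [11]. The rate $\epsilon^{-3/2}$ was obtained in [12], and without a bound on the variance of importance weights in [13]. With such a bound, trajectory reuse gives a better exponent [14]. We do not assume one. Our estimator combines the recursion of [15] with weak derivatives [16] and the sequence form of a game [17].

*4) Distributed stochastic optimization:* Lower bounds for nonconvex problems usually build on the chain construction of [18]. Their network versions, such as [19], restrict the form of the algorithm. Our lower bound allows arbitrary strategies and unlimited computation.

### B. Contribution

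Theorem 1 gives an algorithm that uses no messages, no shared randomness and no observation of other agents. In every environment it makes the average return of some coalition stationary with respect to *all* agents' parameters. Under strong connectivity, that coalition is the whole team. To our knowledge, these are the first polynomial episode bounds for either goal in this setting.

Theorem 2 shows that the dependence on the influence strength is optimal up to logarithms, already for three agents and polylogarithmically many parameters.

### C. Notation and Organization

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. The notation $O(\cdot)$ hides absolute constants. The notation $\tilde O(\cdot)$ also hides logarithms and polynomial factors in the numbers of agents and parameters.

Section II states the problem and Section III gives the algorithm. Section IV contains the main results and the convergence analysis. Section V proves the lower bound, and Section VI concludes.

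## II. Problem Formulation

### A. Multi-agent MDP

There are $n$ agents, a finite state space, finite action sets and a horizon $H$. The sizes of these sets do not enter our bounds. Transitions depend arbitrarily on the state and the joint action.

At step $h$, agent $j$ sees a function $o_j^h$ of the state, possibly the state itself, and chooses an action $a_j^h$. After the episode it sees its own return $R_j\in[0,1]$, whose distribution depends on the whole trajectory.

An algorithm is *uncoupled* if each agent's actions and output depend only on its own observations, actions, returns, policy class and private coins. The agents know their labels, the episode counter and the numerical inputs of the algorithm. During learning they may act outside their policy classes.

Write $\tau_j=(o_j^0,a_j^0,\dots,o_j^{H-1},a_j^{H-1})$. A *plan* is a function $x(\tau_j)\ge0$ such that, for every $h$, its sum over $a_j^h,\dots,a_j^{H-1}$ does not depend on $o_j^h,\dots,o_j^{H-1}$, and this sum equals 1 for $h=0$. An agent executes a plan by using ratios of consecutive partial sums as action probabilities [17].

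The probability of a trajectory is $\prod_jx_j(\tau_j)$ times a factor that depends only on the environment. Hence the expected return $U_i(x_1,\dots,x_n)$ of agent $i$ is multilinear in the plans.

### B. Multi-agent Policy Gradient

Agent $j$ has a private policy class $\pi_{j,\theta_j}$ with $\theta_j\in\mathbb R^d$, initialized at zero. Its plan is $x_j=\prod_h\pi_{j,\theta_j}(a_j^h\mid o_j^h)$. For $\theta=(\theta_1,\dots,\theta_n)$ and nonempty $C\subseteq[n]$, put

$$J_i(\theta)=U_i(x_1,\dots,x_n),\qquad J_C=\frac1{|C|}\sum_{i\in C}J_i,\qquad J=J_{[n]}.$$

We write $\nabla_j$ for the gradient in $\theta_j$ and $\partial_{jk}$ for its $k$-th coordinate. We use four definitions.

- A point is an *$\epsilon$-solution* if $\|\nabla J(\theta)\|^2\le\epsilon$ and $J(\theta)\ge J(0)$.
- A point is *$\epsilon$-Pareto-stationary* if some convex combination of the $\nabla J_i(\theta)$ has squared norm at most $\epsilon$. Then no unit direction improves all returns at a rate above $\sqrt\epsilon$.
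- The *influence graph* $\mathcal G_\kappa$ has an arc $j\to i$ when $\|\nabla_jJ_i(0)\|\ge\kappa$. It refers only to the initial policy, and the agents do not know it.
- A nonempty set $S$ is *autonomous* if $U_i$, for $i\in S$, does not depend on the plans of agents outside $S$. The set $[n]$ is always autonomous.

## III. Distributed Policy Gradient with Variance Reduction and Discovered Channels

The inputs are $\epsilon,\kappa,\delta\in(0,1)$. Let $c_0$ be a large absolute constant, and set

$$L=\ln\frac{3nd}{\epsilon\kappa\delta},\quad \eta=\frac{\sqrt\epsilon}6,\quad \zeta=\frac{\sqrt\epsilon}{16\sqrt{nd}},\quad K=\Big\lceil\frac{400}\epsilon\Big\rceil,\quad q=\lceil\epsilon^{-1/2}\rceil .$$

Every operation below has a fixed place and length in a public schedule.

**Probes.** A *probe with sender $j$* is a pair $p=(p^+,p^-)$ of plan profiles that differ only in the plan of $j$. Its *gain* at agent $i$ is

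$$g_i(p)=\tfrac12\big(U_i(p^+)-U_i(p^-)\big).$$

Playing the probe means playing each profile once. This gives every agent an unbiased sample of its own gain, lying in $[-\frac12,\frac12]$.

A *snapshot* is a triple $(\theta',\theta,s)$ with $0<s\le1$ and $\|\theta_l-\theta_l'\|\le s$ for all $l$. Let $x_l'$ and $x_l$ be the corresponding plans. For each $(j,k)$, the snapshot defines the following probes with sender $j$.

In the *base probe* $p_{jk}$, agent $j$ plays $x_j\pm\partial_kx_j$ and every other agent $l$ plays $x_l$.

The *difference probes* form a set $\mathcal P_{jk}$, and each has a coefficient $\alpha_p$. For each $l\in[n]$, agents with label below $l$ use their parameters from $\theta$, and those above $l$ use $\theta'$.

- If $l=j$, there is one probe, with $\alpha_p=1$. Agent $j$ plays $x_j\pm(\partial_kx_j-\partial_kx_j')/(3s)$.
- If $l\ne j$, there are two probes, indexed by $\sigma=\pm1$, with $\alpha_p=\sigma/2$. Agent $l$ plays $x_l+\sigma(x_l-x_l')/(3s)$. Agent $j$ plays its plan plus or minus that plan's $k$-th derivative.

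Each agent needs only its own two parameter values and $s$. If the two values coincide, it does not need $s$.

**Gradient estimation.** Given iterates $\theta^t$, agent $i$ maintains an estimate $v_i^t$ of the entire gradient $\nabla J_i(\theta^t)\in\mathbb R^{nd}$. When $q$ divides $t$, each base probe at $\theta^t$ is played $M=\lceil c_0L/\zeta^2\rceil$ times, and $v_i^t$ is the vector of empirical gains. Otherwise, each difference probe of $(\theta^{t-1},\theta^t,\eta)$ is played $B=\lceil c_0Lqn\eta^2/\zeta^2\rceil$ times, and

$$(v_i^t)_{jk}=(v_i^{t-1})_{jk}+3\eta\sum_{p\in\mathcal P_{jk}}\alpha_p\,\hat g_i(p),\tag{1}$$

where $\hat g_i$ denotes an empirical gain. The correction for distribution shift is thus carried by the agents' behavior, and no importance weight is needed.

**Channels.** Define levels $\lambda_r=2^{-r}\kappa/(2\sqrt d)$ for $0\le r\le\bar r$, where $\bar r$ is the least $r\ge0$ with $\lambda_r\le\zeta/4$. Their periods are

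$$K_0=1,\qquad K_r=1+\Big\lfloor\frac{\zeta}{18n\eta\lambda_r}\Big\rfloor\quad(r\ge1).$$

The agents keep a *library* of snapshots, each agent storing its own part. When a snapshot is added, each of its probes is played $\lceil c_0L/\lambda_{\bar r}^2\rceil$ times.

The *weight* $w_{ji}$ is the largest level $\lambda_r$ such that $|\hat g_i(p)|\ge\lambda_r$ for some library probe $p$ with sender $j$. It is zero if there is no such probe, and $w_{ii}=\lambda_0$. The receiver $i$ knows this weight, while the sender may not.

To send a bit on a probe at level $\lambda$, the sender plays its $+$ plan for $\lceil c_0L/\lambda^2\rceil$ episodes and its $-$ plan for as many, in an order given by the bit. The other agents play their parts of the probe. Agent $i$ listens only if $|\hat g_i(p)|\ge\lambda$, and decodes by comparing its two average returns.

A *flood at level $\lambda$* has $n$ rounds. In each round, the sender of every library probe transmits a fixed-length table of all messages that it knows, with one entry per originating agent.

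**Algorithm 1: Uncoupled policy gradient**

1. Set $\tilde\theta=0$ and add $(0,0,\eta)$ to the library.
2. Perform $n^2(\bar r+1)+1$ sweeps. A sweep has one *run* for each leader $b=1,\dots,n$, consisting of Steps 3–6.
3. Set $\theta^0=\tilde\theta$. Every agent $j$ sets its stored direction $y_j$ to zero.
4. For $t=0,\dots,K$:
   - (a) Update the estimates $v_i^t$.
   - (b) At level $\lambda_0$, every agent $i$ floods its weights $(w_{ji})_j$ and its estimate $v_i^t$, rounded to multiples of $\zeta/8$. Let $C$ be the set of agents that the leader hears, including itself. The leader computes their average estimate $\bar v^t$, with blocks $\bar v_j^t\in\mathbb R^d$, and the numbers $\bar w_j=\max_{i\in C}w_{ji}$.
   - (c) For each $r$ such that $K_r$ divides $t$, the leader floods at level $\lambda_r$ the blocks $\bar v_j^t$ with $\bar w_j=\lambda_r$. An agent $j$ that receives its own block stores it as $y_j$.
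   - (d) Every agent sets $\theta_j^{t+1}=\theta_j^t+\eta\,y_j/\max\{\|y_j\|,\sqrt\epsilon\}$.
5. At level $\lambda_{\bar r}$, the leader floods the verdict and the times $t'\le t$ defined below. Add $(\theta^{t'},\theta^t,\eta\max\{1,t-t'\})$ to the library.
6. Every agent that receives the verdict *success* sets $\tilde\theta_j=\theta_j^t$.
7. After the last sweep, return $\theta_{\rm out}=\tilde\theta$.

To define the verdict, fix $t$. If $\bar w_j=\lambda_r$, let $t_j=K_r\lfloor t/K_r\rfloor$ and $\hat y_j^t=\bar v_j^{t_j}$. If $\bar w_j=0$, let $t_j=t$ and $\hat y_j^t=0$. Thus $\hat y^t$ is what the agents store if all instructions arrive. The leader takes the first $t$ at which one of these events occurs, giving priority to the first.

- *Success:* $\|\bar v^t\|\le\sqrt\epsilon/2$. It sets $t'=t$.
- *Alarm:* $\|\hat y_j^t-\bar v_j^t\|_\infty>\zeta$ for some $j$. It sets $t'=t_j$ for one such $j$.

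If neither occurs, the verdict is *none* and $t'=t=0$.

Step 5 is well defined. An agent that does not hear the verdict has heard no instruction either, so it has not moved and need not know the two times. Also, $\lambda_r>\zeta/8$ for $r\ge1$, so $\eta(K_r-1)\le1$.

## IV. Theoretical Results

### A. Assumptions

**Assumption 1.** Each plan $x_j(\tau_j)$ is positive and twice continuously differentiable in $\theta_j$, and

$$\|\nabla x_j(\tau_j)\|\le x_j(\tau_j),\qquad\|\nabla^2x_j(\tau_j)\|\le x_j(\tau_j).$$

The usual bounds $\|\nabla\log\pi\|\le G$ and $\|\nabla^2\log\pi\|\le F$ of [1], [11] imply this assumption after the parameters are multiplied by $(H^2G^2+HF)^{1/2}$. We make no other assumption.

### B. Preliminaries

The next two lemmas hold under Assumption 1 and are proved in Appendix A.

**Lemma 1.** We have $|\partial_{jk}J_i|\le1$ and $\|\nabla^2J_i\|\le3$.

**Lemma 2.** All probes of a snapshot consist of valid plans. Moreover, $\sum_{p\in\mathcal P_{jk}}|\alpha_p|=n$ and

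$$g_i(p_{jk})=\partial_{jk}J_i(\theta),\qquad 3s\sum_{p\in\mathcal P_{jk}}\alpha_pg_i(p)=\partial_{jk}J_i(\theta)-\partial_{jk}J_i(\theta').\tag{2}$$

The second identity justifies (1). It also shows that if $\nabla_jJ_i$ changes quickly, then some probe is a strong channel from $j$ to $i$.

### C. Convergence Results

**Theorem 1.** Under Assumption 1, Algorithm 1 is uncoupled and uses

$$O\Big(n^{13}d^3L^4\Big(\frac1{\epsilon^{3/2}}+\frac1{\epsilon\kappa^2}\Big)\Big)$$

episodes. With probability at least $1-\delta$, both of the following hold.

(a) Every autonomous set contains a nonempty set $C$, entered by no arc of $\mathcal G_\kappa$, such that $\|\nabla J_C(\theta_{\rm out})\|^2\le\epsilon$.

(b) If $\mathcal G_\kappa$ is strongly connected, then $\theta_{\rm out}$ is an $\epsilon$-solution.

**Remark 1.** A restriction to coalitions is unavoidable. Suppose that nothing agent 1 sees depends on the others. It cannot distinguish the given environment from one in which everybody receives $R_1$. An algorithm that reaches Pareto stationarity in every environment must therefore make $J_1$ itself stationary, whatever the others prefer.

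**Theorem 2.** Let $\epsilon$ be sufficiently small and $\epsilon\le\kappa\le\epsilon^{1/4}$. There is an environment with three agents, $H=1$, binary actions and a public state, together with a distribution over policy classes, such that:

(a) Assumption 1 holds, $d=O(\ln^2(1/\epsilon))$, and $\mathcal G_\kappa$ is strongly connected.

(b) Every uncoupled algorithm using at most

$$\frac1{\epsilon\,\kappa^2\ln^{41}(1/\epsilon)}$$

episodes returns an $\epsilon$-solution with probability at most $1/10$.

This remains true if the agents share random coins and know the environment.

**Corollary 1.** Under Assumption 1, $\tilde O(\epsilon^{-3/2})$ episodes suffice for an $\epsilon$-Pareto-stationary point in every environment. They suffice for an $\epsilon$-solution whenever $\mathcal G_{\epsilon^{1/4}}$ is strongly connected. For $\epsilon\le\kappa\le\epsilon^{1/4}$, with $n$ and $d$ as in Theorem 2, the minimax number of episodes for an $\epsilon$-solution over instances with strongly connected $\mathcal G_\kappa$ is $\epsilon^{-1}\kappa^{-2}$, up to logarithmic factors.

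*Proof.* For the first two claims, apply Theorem 1 with $\kappa=\epsilon^{1/4}$ and the autonomous set $[n]$. For smaller $\kappa$, the second term of Theorem 1 dominates and matches Theorem 2. ∎

**Remark 2.** We have not optimized the powers of $n$, $d$ or the logarithms. If strong connectivity is known, one run suffices, with floods only at level $\lambda_0$ and on the initial base probes. The leading factor then drops to $n^4d^3L^2$. Unlike the networked bounds, ours depend on $d$.

### D. Convergence Analysis

Let $W(j,i)$ be the maximum, over paths from $j$ to $i$, of the smallest current weight on the path, with $W(i,i)=\lambda_0$. The next three lemmas are proved in Appendix B.

**Lemma 3.** With probability at least $1-\delta$, the following hold throughout the algorithm.

(i) Every library estimate satisfies $|\hat g_i(p)-g_i(p)|\le\lambda_{\bar r}/2$.

(ii) A flood at level $\lambda$ makes no error, and it delivers the message of $j$ to $i$ exactly when $W(j,i)\ge\lambda$.

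(iii) $\|\bar v^t-\nabla J_C(\theta^t)\|_\infty\le\zeta/4$.

Call an agent $b$ *dominant* if $W(b,j)\ge W(j,b)$ for all $j$. A dominant agent can answer every agent at least as strongly as it hears that agent. Its existence follows from the widest-path argument behind Schulze's voting rule [20].

**Lemma 4.** If no arc of positive weight enters a nonempty set $S$, then $S$ contains a dominant agent.

**Lemma 5.** On the event of Lemma 3, a run with a dominant leader either ends in success or strictly increases some weight. In addition, $J_C(\theta^t)$ increases up to the time named in the verdict.

*Proof of Theorem 1.* Work on the event of Lemma 3.

*Part (a).* Weights never decrease, and each increases at most $\bar r+1$ times. Hence some sweep changes no weight.

Let $S$ be autonomous. A probe with sender outside $S$ has zero gain at every agent of $S$. By Lemma 3(i), no arc of positive weight ever enters $S$. By Lemmas 4 and 5, some leader in $S$ succeeds during the sweep in which the weights are constant.

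Consider the last successful run whose leader lies in $S$. Its set $C$ is contained in $S$. Every agent that moved receives the verdict, so $\tilde\theta=\theta^t$ after this run. By Lemma 3(iii),

$$\|\nabla J_C(\theta^t)\|\le\sqrt\epsilon/2+\sqrt{nd}\,\zeta/4\le\sqrt\epsilon .$$

Later successful leaders lie outside $S$ and cannot reach it. They change only parameters on which $J_C$ does not depend. The same bound therefore holds at $\theta_{\rm out}$.

If $j\to i$ is an arc of $\mathcal G_\kappa$, some initial base probe of $j$ has gain at least $\kappa/\sqrt d=2\lambda_0$ in absolute value at $i$. Thus $w_{ji}=\lambda_0$ from the start, and $i\in C$ implies $j\in C$.

*Part (b).* Now $W\equiv\lambda_0$. Every leader is dominant and has $C=[n]$. By Lemma 5, no successful run decreases $J(\tilde\theta)$. Together with (a), this proves the claim.

*Number of episodes.* There are $O(n^3L)$ runs and $2n^2d$ probes per snapshot, so the library has $O(n^5dL)$ probes. By Lemma 1, a table of messages needs $O(n^2dL)$ bits. A flood at level $\lambda$ therefore costs $O(n^8d^2L^3/\lambda^2)$ episodes.

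In one run, the sum of $\lambda^{-2}$ over floods at level $\lambda_0$ is $O(d/(\epsilon\kappa^2))$. For $r\ge1$, we have $1/K_r\le48n\sqrt{nd}\,\lambda_r$ and $\lambda_r>\zeta/8$. The corresponding sum over the other levels is at most

$$\sum_{r\ge1}\frac{2+K/K_r}{\lambda_r^2}=O\Big(\frac1{\zeta^2}+\frac{Kn\sqrt{nd}}\zeta\Big)=O\big(n^2d\,\epsilon^{-3/2}\big).$$

Gradient estimation costs $O(Kn^2dB+(K/q)ndM)=O(n^4d^2L\epsilon^{-3/2})$ episodes per run. Measuring a new snapshot costs no more than a flood at level $\lambda_{\bar r}$. Multiplying by the number of runs gives the bound. ∎

## V. Lower Bound

The hard instance hides a chain of about $1/\epsilon$ secrets in the policy classes of two agents. They must uncover the secrets in order, and each takes about $\kappa^{-2}$ episodes to reach them. This is a form of pointer chasing [21]. To keep the dimension small, the parameter stores only logarithmically many checkpoints of the chain, as in reversible computation [22]. Notation in this section and Appendix C is independent of Section III.

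### A. The Hard Function

Let $T=2^m$ be the largest power of two not exceeding $\epsilon^{-1}\ln^{-40}(1/\epsilon)$. Put

$$N=\lceil\epsilon^{-20}\rceil,\qquad D=\lceil8\ln N\rceil,\qquad d=mD .$$

On the unit sphere of $\mathbb R^D$, a cap $\{u:\langle u,u'\rangle\ge\frac12\}$ has measure at most $e^{-D/8}$ [23]. We can therefore choose unit vectors $u_1,\dots,u_N$ at pairwise distance at least 1. Define

$$h_c(v)=8\langle u_c,v\rangle-7\|v\|.$$

If $h_c(v)>0$, then $v/\|v\|$ is at distance less than $\frac12$ from $u_c$. Hence the cones $\{h_c>0\}$ are disjoint.

Fix a smooth nondecreasing function $\phi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Let $s_k=2^{k/2}$, $M_0=2$ and $M_{k+1}=2M_k+9+s_k$, so that $M_k\le13s_k^2$. For $0\le k<m$, define

$$p_k(h)=\phi\Big(\frac{h-10}{s_k}\Big),\qquad A_k(h)=\int_{-\infty}^h\big(\phi(r-1)-\phi(r-10-s_k)\big)\,dr,$$

$$\Gamma_k=A_k+M_kp_k,\qquad\chi_{k,c}=p_k\circ h_c\ \ (c\in[N]),\qquad\chi_{k,0}=1-\sum_{c=1}^N\chi_{k,c}.$$

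A *word* is an element $\omega=(\omega_0,\dots,\omega_{m-1})$ of $\{0,\dots,N\}^m$. Its *layer* is the integer whose $k$-th binary digit is 1 exactly when $\omega_k\ne0$. Let $\nu$ and $\nu'$ be its lowest nonzero position and lowest zero position.

A *table* $y$ assigns to every word a pair $(y^0(\omega),y^1(\omega))\in\mathbb R\times\mathbb R^D$. For $z=(z_0,\dots,z_{m-1})\in(\mathbb R^D)^m$, set

$$\begin{aligned}\Phi_y(z)={}&\sum_{\omega\ne0}y^0(\omega)\,\Gamma_\nu\big(h_{\omega_\nu}(z_\nu)\big)\prod_{k>\nu}\chi_{k,\omega_k}(z_k)\\&+\sum_\omega\Big(y^0(\omega)+\frac{\langle y^1(\omega),z_{\nu'}\rangle}{\sqrt{1+\|z_{\nu'}\|^2}}\Big)\prod_k\chi_{k,\omega_k}(z_k).\end{aligned}\tag{3}$$

The fraction is omitted when $\omega$ has no zero. Note that $\Phi_y$ is linear in $y$.

Draw independent uniform *secrets* $c_1,\dots,c_T\in[N]$. For $0\le t<T$, let $\omega^t$ be the word of layer $t$ whose nonzero letters are $\omega^t_k=c_{2^k\lfloor t/2^k\rfloor}$. The *planted table* has $y^*(\omega^t)=(1,u_{c_{t+1}})$ and is zero elsewhere.

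Finally, let $Q(z)=\sum_kq(\|z_k\|)$, where

$$q(r)=\tfrac1{100}\big(\sqrt{1+r^2}-1\big)+\int_0^r(r-r')\,\phi(r'-22\sqrt T)\,dr'.$$

Then $Q(0)=0$, $\nabla Q(0)=0$, $\|\nabla^2Q\|\le2$, and $Q(z)\ge\max\{0,\frac14\|z\|^2-O(mT)\}$.

**Lemma 6.** For $e=0,1,2$, we have $\|\nabla^e\Phi_y\|=O(m^3T^{1-e/2})\max_\omega\|y(\omega)\|$.

**Lemma 7.** If $\|\nabla(\Phi_{y^*}-Q)(z)\|\le10^{-3}$, then $h_{c_{T-1}}(z_0)>0$. In particular, $z$ determines $c_{T-1}$.

### B. The Environment

The public state $s$ is uniform on $\{0,\dots,d\}$, and actions lie in $\{-1,1\}$. Put $\gamma=1/(24d)$. Given the state and actions, the returns are independent Bernoulli variables with means

$$\begin{aligned}\mathbb ER_j&=\tfrac12+\tfrac18a_j\mathbf 1\{s=0\}+2\kappa a_3\qquad(j=1,2),\\ \mathbb ER_3&=\tfrac12+\gamma(a_1a_2+a_1+a_2)\mathbf 1\{s\ge1\}.\end{aligned}\tag{4}$$

Let $X,Z_1,Z_2$ be independent tables of independent standard Gaussians. We call $X$ the *mask*, and set

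$$Y_1=y^*+X+Z_1/T,\qquad Y_2=y^*-X+Z_2/T.$$

**Lemma 8.** Give $Y_1$ to agent 1 and $Y_2$ to agent 2. After at most $(T-2)\lfloor\kappa^{-2}\rfloor$ episodes of any uncoupled strategies in (4), even with shared coins, agent 1 can guess $c_{T-1}$ only with probability $O(\epsilon^{1/4})$.

Lemmas 6–8 are proved in Appendix C.

*Proof of Theorem 2.* By a Gaussian tail bound and a union bound, with probability at least $\frac12$ all entries of $X,Z_1,Z_2$ have norm $O(\sqrt d)$. Condition on this event. For small $\epsilon$, Lemma 6 gives

$$\|\nabla^e\Phi_y\|\le d^4T^{1-e/2}\qquad\text{for }y\in\{Y_1,Y_2,Z_1,Z_2\}.\tag{5}$$

*The policy classes.* Put $\rho=1/(d^3\sqrt T)$ and $\beta=\rho^2/d^4$. Define

$$f_1(\xi)=\beta\big(\tfrac12\Phi_{Y_1}-Q\big)(\xi/\rho),\qquad f_0(\xi)=\tfrac\beta2\Phi_{Y_2}(\xi/\rho),$$

$$f_2(\xi)=\min_w\big\{f_0(w)+\tfrac12\|w-\xi\|^2\big\}.$$

Since $\|\nabla^2f_0\|\le\frac12$, the minimizer $w=w(\xi)$ is unique and smooth, and

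$$\nabla f_2(\xi)=\nabla f_0(w)=\xi-w,\qquad\|\nabla^2f_2\|\le1,\qquad|f_2|\le\sup|f_0|\le\tfrac12d^{-6}.\tag{6}$$

On $[-1,1]^d$, the functions $f_1,f_2$ and their first two derivatives are bounded by 1.

Let $\xi_j=\tanh\theta_j$, coordinatewise. A policy is specified by its mean action. For $j=1,2$, the mean is $\xi_{j,s}/2$ in state $s\ge1$, and in state 0 it is

$$2\gamma\big(f_j(\xi_j)-\tfrac12\|\xi_j\|^2-2\langle\mathbf 1,\xi_j\rangle\big).$$

Agent 3 has mean action $\xi_{3,1}/2$ in every state. All these means, and their first two derivatives in $\theta_j$, are bounded by $\frac12$. Hence Assumption 1 holds. For $j=1,2$, the class of agent $j$ depends only on $Y_j$.

With $\gamma'=\gamma/(4(d+1))$, summing the returns gives

$$3J=\tfrac32+\gamma'E(\xi_1,\xi_2)+2\kappa\xi_{3,1},\qquad E=f_1(\xi_1)+f_2(\xi_2)-\tfrac12\|\xi_1-\xi_2\|^2 .$$

For $j=1,2$, we have $\|\nabla_3J_j(0)\|=\kappa$ and $\|\nabla_jJ_3(0)\|=2\gamma'\sqrt d\ge\kappa$. This proves (a).

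*A solution reveals the secret.* Let $\theta$ be an $\epsilon$-solution. From $J(\theta)\ge J(0)$, (5) and (6),

$$\beta Q(\xi_1/\rho)+\tfrac12\|\xi_1-\xi_2\|^2\le2d^{-6}+2\kappa/\gamma'\le3d^{-6}.$$

The lower bound on $Q$ gives $\|\xi_1\|=O(1/d)$, and hence $\|\xi_1\|,\|\xi_2\|\le\frac12$. The derivative of $\tanh$ is then at least $\frac34$ at every coordinate of $\theta_1$ and $\theta_2$. Thus $\|\nabla E\|\le4\sqrt\epsilon/\gamma'$.

With $w=w(\xi_2)$, equation (6) gives

$$\nabla_2E=\xi_1-w,\qquad\nabla_1E+\nabla_2E=\nabla f_1(\xi_1)+\nabla f_0(w).$$

It follows that $\|\nabla(f_1+f_0)(\xi_1)\|\le3\|\nabla E\|$. The mask cancels in $f_1+f_0$, so

$$\|\nabla(\Phi_{y^*}-Q)(\xi_1/\rho)\|\le\frac{12\rho\sqrt\epsilon}{\beta\gamma'}+\frac{d^4}{\sqrt T}=O\big(d^9\sqrt{T\epsilon}\big)+\frac{d^4}{\sqrt T}\le10^{-3}$$

for small $\epsilon$. By Lemma 7, the output of agent 1 determines $c_{T-1}$.

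The budget in (b) is below that of Lemma 8, and conditioning at most doubles the success probability. That probability is therefore $O(\epsilon^{1/4})\le1/10$. ∎

## VI. Conclusion

Agents that see only their own experience can reach Pareto stationarity in every multi-agent MDP with smooth policies, at the rate $\epsilon^{-3/2}$ of networked variance-reduced methods. They can reach stationarity of the team return at the same rate when influences of strength $\epsilon^{1/4}$ connect them, and this threshold is sharp up to logarithms.

The optimal dependence on $n$ and $d$ remains open, and we have not proved that the term $\epsilon^{-3/2}$ is necessary when influence is strong. Our lower bound uses the privacy of the policy classes, so the threshold may be lower when these classes are public.

## Appendix A: Auxiliary Results

*Proof of Lemma 1.* The first bound follows from $|\partial_kx_j|\le x_j$ and $R_i\in[0,1]$. For a direction $v=(v_j)_j$, put $\sigma_j=\partial_{v_j}x_j/x_j$ and $b_j=\partial_{v_j}^2x_j/x_j$. Then $|\sigma_j|\le\|v_j\|$, $|b_j|\le\|v_j\|^2$, and

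$$\partial_v^2J_i=\mathbb E\Big[R_i\Big(\sum_jb_j+\big(\sum_j\sigma_j\big)^2-\sum_j\sigma_j^2\Big)\Big].$$

Trajectory probabilities sum to 1. Differentiating this identity in $\theta_j$ and $\theta_l$ gives $\mathbb E\sigma_j\sigma_l=0$ for $j\ne l$. Each of the three terms therefore contributes at most $\|v\|^2$ in absolute value. ∎

*Proof of Lemma 2.* The equality constraints on plans are affine. They are preserved when derivatives of plans, differences of plans, or differences of derivatives are added.

For nonnegativity, note that $\ln x_l$ is 1-Lipschitz. Along the segment from $\theta_l'$ to $\theta_l$, the plan is thus at most $3x_l$. Integrating Assumption 1 gives

$$|x_l-x_l'|\le3sx_l,\qquad|\partial_kx_l-\partial_kx_l'|\le3sx_l .$$

Together with $|\partial_kx_l|\le x_l$, this shows that all the plans are valid.

By multilinearity, $\partial_{jk}J_i$ equals $U_i$ with $x_j$ replaced by $\partial_kx_j$. This is the first identity. For the second, change the arguments of that expression from their values at $\theta'$ to their values at $\theta$, in the order $l=1,\dots,n$. The $l$-th increment is $3s$ times the weighted gain of the probes indexed by $l$. Their absolute coefficients sum to 1. ∎

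## Appendix B: Proofs of Section IV-D

### A. Proof of Lemma 3

We bound the probability of each possible first failure. By Hoeffding's inequality, a library estimate violates (i) with probability $2e^{-\Omega(c_0L)}$.

Given (i), a probe to which agent $i$ listens at level $\lambda$ has gain at least $\lambda/2$ in absolute value, with the estimated sign. Each bit is therefore decoded incorrectly with probability $2e^{-\Omega(c_0L)}$. Without such errors, $n$ rounds deliver messages exactly along the paths of weight at least $\lambda$. This is (ii).

By (2), each coordinate of $v_i^t-\nabla J_i(\theta^t)$ is a weighted sum of martingale differences bounded by 1. The squared weights sum to at most

$$\frac1M+\frac{9qn\eta^2}B\le\frac{10\zeta^2}{c_0L}.$$

By Azuma's inequality, the coordinate exceeds $\zeta/8$ in absolute value with probability $2e^{-\Omega(c_0L)}$. Rounding and averaging give (iii).

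There are $e^{O(L)}$ estimates and bits, and their number does not depend on $c_0$. A union bound completes the proof. ∎

### B. Proof of Lemma 4

Write $j\succ i$ when $W(j,i)>W(i,j)$. Suppose this relation has a cycle, and take a consecutive pair $j\succ i$ on it with the smallest $W(j,i)$. The rest of the cycle gives $W(i,j)\ge W(j,i)$, a contradiction.

Hence some $b\in S$ has no $j\in S$ with $j\succ b$. For $j\notin S$, we have $W(j,b)=0$. So $b$ is dominant. ∎

### C. Proof of Lemma 5

If $\bar w_j=\lambda_r$, then $j$ has an arc of weight $\lambda_r$ into $C$, so $W(j,b)\ge\lambda_r$. Dominance gives $W(b,j)\ge\lambda_r$. Thus all instructions arrive, and the stored vector at time $t$ is $y=\hat y^t$.

Suppose neither success nor alarm occurs at time $t$. Then

$$\|y-\nabla J_C(\theta^t)\|\le\tfrac54\zeta\sqrt{nd}\le\sqrt\epsilon/8,\qquad\|y\|\ge\sqrt\epsilon/4 .$$

Write the step as $\eta u$. Then $\langle y,u\rangle\ge\sqrt\epsilon\|u\|^2$. Also $\|u\|\ge\frac14$, because either some block of $u$ has norm 1 or $u=y/\sqrt\epsilon$. By Lemma 1,

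$$J_C(\theta^{t+1})-J_C(\theta^t)\ge\eta\sqrt\epsilon\|u\|^2-\frac{\eta\sqrt\epsilon}8\|u\|-\frac32\eta^2\|u\|^2\ge\frac\epsilon{384}.$$

Since $J_C\in[0,1]$, a success or an alarm must occur.

Suppose the verdict is an alarm, caused by coordinate $(j,k)$. We cannot have $\bar w_j=\lambda_0$, since $K_0=1$.

If $\bar w_j=0$, then $|\partial_{jk}J_i(\theta^t)|\ge3\zeta/4\ge3\lambda_{\bar r}$ for some $i\in C$. A base probe of the new snapshot makes $w_{ji}$ positive.

If $\bar w_j=\lambda_r$ with $r\ge1$, then some $i\in C$ satisfies

$$|\partial_{jk}J_i(\theta^t)-\partial_{jk}J_i(\theta^{t_j})|\ge\zeta/2 .$$

The new snapshot has $s=\eta(t-t_j)\le\zeta/(18n\lambda_r)$. By (2), one of its probes with sender $j$ has $|g_i(p)|\ge\zeta/(6ns)\ge3\lambda_r$. Its estimate is at least $2\lambda_r$ in absolute value. So $w_{ji}$ rises from at most $\lambda_r$ to at least $\lambda_{r-1}$. ∎

## Appendix C: Proofs of Section V

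### A. Proof of Lemma 6

The functions $p_k$ and $\Gamma_k$ vanish for $h\le1$. Where $h_c\ge1$, we have $\|\nabla h_c\|\le15$ and $\|\nabla^2h_c\|\le7/h_c$.

The $e$-th derivatives of $p_k$ and $\Gamma_k$ are $O(s_k^{-e})$ and $O(s_k^{2-e})$. Integrating the second derivatives gives $p_k'(h)=O(h/s_k^2)$ and $\Gamma_k'(h)=O(h)$ for $h\ge0$. Since the cones are disjoint,

$$\sum_{c=0}^N\|\nabla^e\chi_{k,c}\|=O(s_k^{-e}),\qquad\sum_{c=1}^N\|\nabla^e(\Gamma_k\circ h_c)\|=O(s_k^{2-e}).$$

The first sum equals 1 when $e=0$.

Group the first sum in (3) by $\nu$ and the second by $\nu'$. In each group, the product rule gives $O(m^2)$ sums. After taking norms, each sum factors over the positions $k$. It is $O(s_\nu^{2-e})\max_\omega\|y(\omega)\|$ in the first case, because $s_k\ge s_\nu$ for $k>\nu$. It is $O(1)\max_\omega\|y(\omega)\|$ in the second. There are $O(m)$ groups, and $s_\nu^2\le T$. ∎

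### B. Proof of Lemma 7

Let $V_{0,t}$ be the parenthesis in the second sum of (3), evaluated at $y^*$ and $\omega^t$. For $t$ divisible by $2^{k+1}$, put $h=h_{c_{t+2^k}}(z_k)$ and

$$V_{k+1,t}=\chi_{k,0}(z_k)V_{k,t}+A_k(h)+p_k(h)\big(M_k+V_{k,t+2^k}\big).\tag{7}$$

Expanding this binary tree gives $\Phi_{y^*}=V_{m,0}$. Since $0\le A_k\le9+s_k$ and $\chi_{k,0}+p_k(h)\le1$, induction gives $0\le V_{k,t}\le M_k$.

Write $u=u_{c_{t+2^k}}$, $v=z_k$ and $r=\|v\|$. The right subtree $V_{k,t+2^k}$ does not depend on $v$. The left subtree depends on $v$ only through its last leaf, which contributes $\mu\langle u,v\rangle/\sqrt{1+r^2}$. Here $\mu\in[0,1]$ is the product of the branch weights leading to that leaf.

Descend from the root. Suppose that the path to node (7) has all branch weights equal to 1. As a function of $v$, the function $\Phi_{y^*}-Q$ is then $V_{k+1,t}-q(r)$ plus a constant. Its gradient has norm at most $10^{-3}$. We draw three conclusions.

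*First, $h_c(v)<10$ for every $c\ne c_{t+2^k}$.* Otherwise $r\ge10$ and $h\le0$. The function $\chi_{k,0}$ is radially nonincreasing and $V_{k,t}\ge0$. The radial derivative is therefore at most $(1+r^2)^{-3/2}-q'(r)<-10^{-3}$, a contradiction.

Thus $\chi_{k,0}=1-p_k(h)$ near $v$, and the gradient is

$$\alpha\Big(8u-\frac{7v}r\Big)+\mu\chi_{k,0}\Big(\frac u{\sqrt{1+r^2}}-\frac{\langle u,v\rangle v}{(1+r^2)^{3/2}}\Big)-q'(r)\frac vr,\tag{8}$$

where $\alpha=A_k'(h)+p_k'(h)(M_k+V_{k,t+2^k}-V_{k,t})\ge A_k'(h)\ge0$. At $v=0$, the first and last terms are zero. The component of (8) along $u$ is at least

$$A_k'(h)+\mu\chi_{k,0}(1+r^2)^{-3/2}-q'(r).\tag{9}$$

*Second, $r\le1$ or $h\ge r/2$.* Suppose $r>1$, so that $q'(r)>0.007$. If $\langle u,v\rangle\le0$, then $\alpha=0$ and the radial component of (8) is below $-0.007$, which is impossible. Hence (8) is a multiple of $u$ minus $v/r$ times a coefficient of at least $0.007$. The angle between $u$ and $v$ is therefore acute with sine at most $1/7$. This gives $h\ge r/2$.

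*Third, $h<2$ or $h>10+s_k$.* In the remaining range, $A_k'(h)=1$ and $r\le2h\le22\sqrt T$. Then $q'(r)\le0.01$, and (9) is at least $0.99$.

So the left branch has weight 1 if $h<2$, and the right branch has weight 1 otherwise. The descent continues to a leaf.

Suppose the descent turns left somewhere, and consider its last left turn. There $\mu=\chi_{k,0}=1$ and $r\le4$. Then (9) is at least $17^{-3/2}-0.01>10^{-3}$, a contradiction. All turns are therefore to the right, and the last one gives $h_{c_{T-1}}(z_0)>0$. ∎

### C. Proof of Lemma 8

We use Gebelein's inequality [24]: for independent standard Gaussian vectors $X,Z$, any $\varsigma>0$, and square-integrable $f$,

$$\operatorname{Var}\mathbb E[f(X+\varsigma Z)\mid X]\le\frac{\operatorname{Var}f(X+\varsigma Z)}{1+\varsigma^2}.\tag{10}$$

For vector-valued functions, variances are summed over coordinates.

Fix all the agents' coins. Divide time into phases of $\lfloor\kappa^{-2}\rfloor$ episodes. Append one phase in which agent 1 spells out its guess with its actions, so that there are $T-1$ phases. Let $\Pi_t$ record all states, actions and returns in the first $t$ phases.

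Given the tables, the probability of a record $\varpi$ has the form

$$e(\varpi)\,\mathbf 1\{Y_1\in\mathcal A_1(\varpi)\}\,\mathbf 1\{Y_2\in\mathcal A_2(\varpi)\}.\tag{11}$$

Here $\mathcal A_j(\varpi)$ is the set of tables consistent with the actions of agent $j$. It depends only on that agent's view.

Let $P_t$ be the experiment in which only $\omega^0,\dots,\omega^t$ are planted. The true experiment is $P_{T-1}$. The *block* at a word $\omega$ is $(Y_1(\omega),Y_2(\omega))$. An unplanted block is called *null*.

A component of a planted block is a Gaussian shift, of squared length 2, of the null component. Its likelihood ratio therefore has second moment at most $\exp(2)$.

Let $\mathcal U_t$ consist of $c_1,\dots,c_t$, all blocks in layers below $t$, and the mask at every word of layer at least $t$ except $\omega^t$. For $t\ge1$, it has the same law under $P_{t-1}$ and $P_t$. It is independent of the block at $\omega^t$.

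Given $\mathcal U_t$ and the value $b=(b_1,b_2)$ of that block, the remaining entries of the two tables are independent. By (11), the conditional law of $\Pi_t$ is

$$\mathsf K_t(\varpi\mid b)=e(\varpi)\,q_1(\varpi,b_1)\,q_2(\varpi,b_2),\tag{12}$$

where $q_j$ is the conditional probability that $Y_j\in\mathcal A_j(\varpi)$. Define

$$\Delta_t=\mathbb E\,\mathrm{TV}\big(\mathsf K_t(\cdot\mid b^0),\mathsf K_t(\cdot\mid b)\big),$$

where $b^0$ is null and $b$ is an independent planted block. Clearly $\Delta_0=0$. We show that $\Delta_{t+1}\le\Delta_t+O(N^{-1/16})$.

*Step 1: one phase does not reveal the next secret.* For $j=1,2$, let $\mathcal L_j\subseteq[N]$ have size at most $N^{7/8}$. Suppose it is determined by $\mathcal U_t$, $Y_j$ and the view of agent $j$ in $\Pi_{t+1}$. We claim that

$$P_t(c_{t+1}\in\mathcal L_1\cup\mathcal L_2)\le\Delta_t+O(N^{-1/16}).\tag{13}$$

Generate $P_t$ in this order: $\mathcal U_t$, then $(c_{t+1},b)$, then $\Pi_t$, then the remaining entries, and then the next phase. By (11), the remaining entries of $Y_j$ are drawn from a kernel that depends only on $(\mathcal U_t,\Pi_t,b_j)$. Define this kernel arbitrarily where $q_j=0$.

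At a total variation cost of $\Delta_t$, draw $\Pi_t$ from $\mathsf K_t(\cdot\mid b^0)$ instead. Then $(\mathcal U_t,\Pi_t)$ is independent of $(c_{t+1},b)$.

Fix $j$, and compare this modified experiment with a reference experiment that differs in two ways.

- The component $b_j$ has its null law. The other component keeps its conditional law given $(b_j,c_{t+1})$.
- During the next phase, the term $2\kappa a_3$ is removed from the mean of $R_j$.

In the reference experiment, $\mathcal L_j$ is independent of $c_{t+1}$, and so contains it with probability at most $N^{-1/8}$.

The reference Bernoulli means lie in $[\frac38,\frac58]$. The likelihood ratio of the modified experiment to the reference therefore has second moment at most $\exp(2)(1+18\kappa^2)^{1/\kappa^2}\le\exp(20)$. Cauchy–Schwarz proves (13).

*Step 2: each agent's behavior is sensitive to few words.* Work under $P_t$. Let $\omega[c]$ be $\omega^{t+1}$ with $c$ in the position that holds $c_{t+1}$. These $N$ words depend only on $c_1,\dots,c_t$, and their blocks are null.

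Let $\mathcal F$ consist of $c_1,\dots,c_{t+1}$, all blocks in layers at most $t$, and the mask in all higher layers. Condition on $\mathcal F$ with $X(\omega[c])$ omitted, and on the block $b$ at $\omega[c]$. As in (12), the law of $\Pi_{t+1}$ is

$$\mathsf K^c(\varpi\mid b)=e(\varpi)\,q_1^c(\varpi,b_1)\,q_2^c(\varpi,b_2).$$

With $b_j'$ a fresh null component, define

$$\sigma_j(c)=\mathbb E_{b_j'}\Big(1-\frac{q_j^c(\Pi_{t+1},b_j')}{q_j^c(\Pi_{t+1},Y_j(\omega[c]))}\Big)_+ .$$

This number is determined by $\mathcal U_t$, $Y_j$ and the view of agent $j$. Its expectation is the mean total variation change in $\mathsf K^c$ when $b_j$ is resampled.

Let $\psi(b)=\sqrt{\mathsf K^c(\cdot\mid b)}$, a unit vector. The product form and the arithmetic–geometric mean inequality give

$$\langle\psi(b_1,b_2),\psi(b_1',b_2)\rangle+\langle\psi(b_1,b_2'),\psi(b_1',b_2')\rangle\ge2\langle\psi(b),\psi(b')\rangle .$$

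Hence $\|\psi(b)-\psi(b_1',b_2)\|^2\le2\|\psi(b)-\psi(b')\|^2$, and symmetrically for agent 2. This is the Pythagorean lemma of [25].

Total variation is at most the Euclidean distance between square roots. Taking $b$ and $b'$ independent and null gives

$$(\mathbb E\sigma_j(c))^2\le4\,\mathbb E\operatorname{Var}_b\psi(b).$$

In a null block, $(b_1-b_2)/2$ is the mask plus Gaussian noise of variance $1/(2T^2)$, and $b_1+b_2$ is independent of both. By (10) and the law of total variance,

$$\mathbb E\operatorname{Var}_b\psi\le(1+2T^2)\,\mathbb E\operatorname{Var}(\psi\mid\mathcal F)\le3T^2I_c .$$

Here $I_c$ is the mutual information between $\Pi_{t+1}$ and the block at $\omega[c]$, given $\mathcal F$. The last inequality uses $\|\sqrt P-\sqrt{P'}\|^2\le\mathrm{KL}(P\|P')$, with $P'$ the law of $\Pi_{t+1}$ given $\mathcal F$.

The $N$ blocks are independent given $\mathcal F$. So $\sum_cI_c$ is at most the entropy of $\Pi_{t+1}$, which is at most $T\kappa^{-2}\ln(64(d+1))$. By Cauchy–Schwarz and $\kappa\ge\epsilon$,

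$$\mathbb E\sum_c\sigma_j(c)\le\big(12NT^3\kappa^{-2}\ln(64(d+1))\big)^{1/2}\le N^{5/8}.$$

Let $\mathcal L_j$ contain the $\lfloor N^{7/8}\rfloor$ values of $c$ with the largest $\sigma_j(c)$, with ties broken by index. Outside this list, $\sigma_j(c)\le N^{-7/8}\sum_{c'}\sigma_j(c')$. Therefore

$$\mathbb E\big[\sigma_j(c_{t+1})\mathbf 1\{c_{t+1}\notin\mathcal L_j\}\big]\le N^{-1/4}.\tag{14}$$

*Step 3: planting the next block goes unnoticed.* For $c=c_{t+1}$, the kernel $\mathsf K^c$ is $\mathsf K_{t+1}$. Thus

$$\Delta_{t+1}=\mathbb E\Big(1-\prod_{j=1}^2\frac{q_j^c(\Pi_{t+1},b_j)}{q_j^c(\Pi_{t+1},Y_j(\omega^{t+1}))}\Big)_+,$$

where the expectation is over $P_t$ and an independent planted block $b$.

On the event in (13), bound the integrand by 1. Elsewhere, use $(1-r_1r_2)_+\le(1-r_1)_++(1-r_2)_+$ for $r_1,r_2\ge0$. By Cauchy–Schwarz and the likelihood ratio bound for $b_j$, the expectation of the $j$-th term over $b_j$ is at most $\exp(1)\sqrt{\sigma_j(c_{t+1})}$. Now (13) and (14) give

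$$\Delta_{t+1}\le\Delta_t+O(N^{-1/16}).$$

Finally, apply (13) with $t=T-2$ to the list that contains only the guess of agent 1. The laws of $(c_{T-1},\Pi_{T-1})$ under $P_{T-2}$ and $P_{T-1}$ differ by at most $\Delta_{T-1}$ in total variation. The guess is therefore correct with probability $O(TN^{-1/16})=O(\epsilon^{1/4})$. ∎
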